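# No Cliques Beyond BDD: Tournaments and Frontier-Guarded Datalog Rewritings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Larroque, Ostropolski-Nalewaja and Thomazo showed that the chase of a rule set with bounded derivation depth contains a loop whenever it contains arbitrarily large tournaments. For finite rule sets and databases, we obtain this conclusion from a much weaker assumption: the single query $\exists x\,E(x,x)$ has a frontier-guarded Datalog rewriting, valid on all databases. Tournaments in a loop-free chase then have size polynomial in the database. The conclusion can fail if one rule of the rewriting is unguarded. When the rewriting is a union of conjunctive queries with at most $2\ell+1$ variables each, and rule frontiers have size at most $k\ge2$, we show that the optimal degree of the polynomial is $k^\ell$.

## 1 Introduction

In ontology-based query answering, one asks whether a query $q$ holds in all models of a database $\mathcal I$ and a set $\mathcal R$ of existential rules. It suffices to inspect one model, the *chase* [7]. The chase is usually infinite, and the problem is undecidable in general. Many conditions that restore decidability are known, and it is natural to ask what they imply about the structure of the chase.

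**Rewritings.** One such condition is that the rules can be compiled into the query. A rule set has *bounded derivation depth* (bdd) exactly when every conjunctive query can be rewritten into a union of conjunctive queries (UCQ), to be evaluated on the database alone. This excludes even the propagation of a unary predicate along a path. Recursive rewritings reach further. In particular, Bárány, Benedikt and ten Cate [1] showed that Boolean conjunctive queries under frontier-guarded rules can be rewritten into *frontier-guarded Datalog*, a language that contains UCQs and monadic Datalog.

**Finite controllability.** A rule set is *finitely controllable* if restricting attention to finite models does not change which conjunctive queries are entailed. Guarded and sticky rule sets have this property [2, 10], whereas bounded treewidth does not guarantee it [12]. Gogacz and Marcinkowski [9] conjectured it for all bdd rule sets. The standard obstruction is an infinite order.

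**Example 1.** Take the rules $E(x,y)\to\exists z\,E(y,z)$ and $E(x,y)\wedge E(y,z)\to E(x,z)$. The chase of $\{E(a,b)\}$ contains arbitrarily large tournaments and no loop, while every finite model contains a loop.

**Tournaments.** Write $\mathrm{Loop}_E$ for $\exists x\,E(x,x)$, and $\mathrm{Tournaments}_E$ for the assertion that $E$-tournaments of every finite size exist. Larroque, Ostropolski-Nalewaja and Thomazo [11] proved that every bdd rule set satisfies
$$(\mathcal I,\mathcal R)\models \mathrm{Tournaments}_E\quad\Longrightarrow\quad(\mathcal I,\mathcal R)\models\mathrm{Loop}_E. \tag{$\star$}$$
They color the edges of a tournament by the finitely many disjuncts of a rewriting and apply Ramsey's theorem. They also ask how large a tournament in a loop-free chase can be. Their proof bounds it by a multicolor Ramsey number.

**Contributions.** We prove $(\star)$ when only one query is rewritable, and we allow its rewriting to be recursive. Throughout, rule sets and databases are finite, and a rewriting must be correct on all databases over the signature.

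**Theorem 1.** *Suppose that $\mathrm{Loop}_E$ has a frontier-guarded Datalog rewriting against $\mathcal R$. Then $(\star)$ holds for every database $\mathcal I$. More precisely, there is a number $c$, computable from $\mathcal R$ and the rewriting, such that if $\mathcal I$ has $d$ terms and $(\mathcal I,\mathcal R)\not\models\mathrm{Loop}_E$, then every tournament in the chase has size at most $c(d+1)^c$.*

The theorem covers bdd rule sets, frontier-guarded rule sets, and bdd rules stacked on frontier-guarded ones (Proposition 6). Guardedness of the rewriting cannot be dropped. In Example 1, the loop query has the Datalog rewriting
$$E(x,y)\to T(x,y),\qquad T(x,y)\wedge E(y,z)\to T(x,z),\qquad T(x,x)\to\mathsf{Goal},$$
in which only the middle rule is not frontier-guarded.

For UCQ rewritings, we determine the optimal exponent.

**Theorem 2.** *Let $k\ge2$ and $\ell\ge1$.*

1. *Let $\mathcal R$ have frontiers of size at most $k$ and $r$ existential variables in total. Suppose that $\mathrm{Loop}_E$ has a UCQ rewriting with at most $2\ell+1$ variables per disjunct. If $\mathcal I$ has at most $d\ge1$ terms and $(\mathcal I,\mathcal R)\not\models\mathrm{Loop}_E$, then every tournament in the chase has size at most*
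$$5\,\bigl(8(r+2)k^{4\ell+2}\bigr)^{2k^\ell}\cdot d^{\,k^\ell}.$$
2. *There is a bdd rule set satisfying these assumptions with $r=\ell$ such that, for every $d\ge1$, some database with $d$ terms has a loop-free chase containing a tournament of size $d^{\,k^\ell}$.*

A recursive rewriting provides no finite set of disjuncts to use as colors, so Theorem 1 needs a different method. We map the chase into a highly symmetric countermodel, and choose witnesses so that two vertices of a large tournament receive the same image.

Symmetric structures of this kind go back to Cherlin, Shelah and Shi [6], and are familiar as $\omega$-categorical templates in constraint satisfaction [3, 4, 5]. Sections 4.1 and 4.2 prove the version of this known idea that we need. The new part is the splicing and steering of witnesses in Sections 4.3 and 5. The proof of Theorem 2 adapts the peak removing argument of [11].

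**Organization of the paper.** Section 2 fixes notation. Section 3 derives Theorem 1 from a more general merging theorem. Section 4 builds the countermodel, and Section 5 proves the merging theorem. Section 6, which is independent of Sections 3 to 5, proves Theorem 2.

## 2 Preliminaries

### 2.1 Rules and Queries

Fix a finite relational signature $\mathbb S$ containing a binary predicate $E$. An *instance* is a set of atoms, and a *database* is a finite instance. As in [11], every instance tacitly contains a nullary atom $\top$. The set of terms of $\mathcal J$ is $\mathrm{adom}(\mathcal J)$. A *homomorphism* is a map on terms that preserves atoms.

A *rule* has the form $B(\bar x,\bar y)\to\exists\bar z\,H(\bar y,\bar z)$, where the *body* $B$ and the *head* $H$ are non-empty conjunctions of atoms without constants or equality. Its *frontier* $\bar y$ consists of the variables common to the body and the head. The rule is *frontier-guarded* if some body atom, called a *guard*, contains the whole frontier. Rule sets are finite, and different rules use different variables.

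A *conjunctive query* (CQ) is an existentially quantified conjunction of atoms, and a UCQ is a finite disjunction of CQs. A query is *Boolean* if it has no free variables.

### 2.2 The Chase

We build $\mathit{Ch}(\mathcal I,\mathcal R)$ from $\mathcal I$ in *steps* $1,2,\dots$. Step $j$ matches the body of a rule to a set $\mathrm{body}(j)$ of existing atoms. It *creates* a tuple $\mathrm{new}(j)$ of fresh terms for the existential variables, and adds the corresponding copy $\mathrm{head}(j)$ of the head. Every match of every rule is used exactly once. The result is a universal model of $\mathcal I$ and $\mathcal R$ [7].

A step $i<j$ is a *parent* of $j$ if it creates a term occurring in $\mathrm{head}(j)$. If frontiers have size at most $k$, every step has at most $k$ parents.

### 2.3 Rewritings

A *frontier-guarded Datalog program* $\Pi$ is a finite set of frontier-guarded rules without existential variables, whose heads are single atoms over auxiliary predicates outside $\mathbb S$. One auxiliary predicate is the nullary $\mathsf{Goal}$. We write $\Pi(\mathcal J)$ for the least superset of $\mathcal J$ closed under $\Pi$.

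**Definition 3.** The program $\Pi$ is a *rewriting* of a Boolean CQ $q$ against $\mathcal R$ if, for every database $\mathcal J$ over $\mathbb S$,
$$(\mathcal J,\mathcal R)\models q\iff \mathsf{Goal}\in\Pi(\mathcal J).$$
A *UCQ rewriting* $Q$ is defined in the same way, with $\mathcal J\models Q$ on the right.

Each side is witnessed by a finite subset of $\mathcal J$, so the equivalence extends to infinite instances. A UCQ rewriting is a special case of a frontier-guarded one, with a rule $q'\to\mathsf{Goal}$ for each disjunct $q'$.

### 2.4 Other Useful Notions

A *tournament* in an instance is a set of terms such that, for any two distinct members $s,t$, at least one of $E(s,t)$ and $E(t,s)$ holds. Two tuples of terms are in the same *orbit* if some automorphism of the instance maps one to the other. A *sunflower* with *kernel* $K$ is a family of sets in which any two members intersect exactly in $K$.

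**Lemma 4** (Erdős and Rado [8]). *A family of more than $n!\,N^n$ distinct sets of size at most $n$ contains a sunflower with $N$ members.*

## 3 The Main Result

Our argument works for an arbitrary Boolean CQ in place of the loop.

**Theorem 5 (Merging).** *Let $\Pi$ be a frontier-guarded Datalog rewriting of a Boolean CQ $q$ against $\mathcal R$, and let $p\ge2$. There is a number $c$, computable from $\mathcal R$, $\Pi$ and $p$, with the following property. If $\mathcal I$ is a database with $d$ terms and $(\mathcal I,\mathcal R)\not\models q$, then $\mathcal I$ and $\mathcal R$ have a model $\mathcal M\not\models q$ such that, among any more than $c(d+1)^c$ terms of $\mathit{Ch}(\mathcal I,\mathcal R)$, some $p$ have the same image under some homomorphism $\mathit{Ch}(\mathcal I,\mathcal R)\to\mathcal M$.*

*Proof of Theorem 1 from Theorem 5.* Take $q=\mathrm{Loop}_E$ and $p=2$. A homomorphism that identifies two members of a tournament produces a loop, and $\mathcal M$ has none. So tournaments in the chase have size at most $c(d+1)^c$. Since the chase is a model, $\mathrm{Tournaments}_E$ is not entailed. ∎

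Here is a family of rule sets to which both theorems apply.

**Proposition 6.** *Let $\mathcal R_1$ be frontier-guarded and $\mathcal R_2$ be bdd. Suppose that no predicate in a head of $\mathcal R_2$ occurs in a body of $\mathcal R_1$. Then every Boolean CQ has a frontier-guarded Datalog rewriting against $\mathcal R_1\cup\mathcal R_2$.*

*Proof.* Chasing with $\mathcal R_1$ and then with $\mathcal R_2$ gives a universal model. Hence $(\mathcal J,\mathcal R_1\cup\mathcal R_2)\models q$ if and only if $(\mathcal J,\mathcal R_1)\models Q$, where $Q$ is a UCQ rewriting of $q$ against $\mathcal R_2$. Add to $\mathcal R_1$ rules that derive a fresh nullary atom from each disjunct of $Q$. By [1, Theorem 5.6], the certain answers to an atomic query under frontier-guarded rules are computed by a frontier-guarded Datalog program. ∎

**Example 2.** Proposition 6 applies to the following rules, with the last one as $\mathcal R_2$:
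$$A(x)\wedge S(x,y)\to A(y),\qquad A(x)\to\exists y\,S(x,y),$$
$$B(x)\to\exists y\,S(x,y)\wedge B(y),\qquad A(x)\wedge B(y)\to E(x,y).$$
A loop-free database entails $\mathrm{Loop}_E$ exactly when it has an $S$-path from $A$ to $B$, so there is no UCQ rewriting. The chase of $\{A(a),B(b)\}$ contains an infinite complete bipartite graph, so it has unbounded treewidth.

## 4 Reducing the Main Theorem to a Single Model

In Sections 4 and 5, fix $\mathcal R,q,\Pi,\mathcal I$ as in Theorem 5. Let $m\ge1$ bound the number of variables and the number of body atoms in each rule of $\Pi$. A quantity is *bounded* if it has an upper bound computable from $\mathcal R$ and $\Pi$ alone.

We construct one model $\mathcal M$ that will serve for all sets of terms, and prove three properties of it. Section 5 uses the rewriting only through these properties.

### 4.1 Building the Model

Call an instance $\mathcal J$ over $\mathbb S$ *safe* if $(\mathcal J,\mathcal R)\not\models q$, or equivalently if $\mathsf{Goal}\notin\Pi(\mathcal J)$.

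**Observation 7.** *An instance is safe if each of its finite subsets maps homomorphically to a safe instance. Applying a rule of $\mathcal R$ with fresh witnesses preserves safety.*

**Lemma 8.** *There is a countable safe instance $\mathcal M\supseteq\mathcal I$ with the following property. Let $\mathcal H$ be finite with $\mathcal M\cup\mathcal H$ safe, and let $Y$ be a finite set of terms. Then some injective homomorphism $\mathcal H\to\mathcal M$ fixes the terms shared with $\mathcal M$ and sends all other terms outside $Y$.*

*Proof.* Work with a countable supply of terms. List all pairs $(\mathcal H,F)$, with $\mathcal H$ finite and $F\subseteq\mathrm{adom}(\mathcal H)$, so that every pair occurs infinitely often. Starting from $\mathcal I$, treat the pairs in order. If the terms of $F$ are already present, rename the other terms of $\mathcal H$ to fresh ones, and add this copy provided that the result is safe.

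The union $\mathcal M$ is safe. Suppose that $\mathcal M\cup\mathcal H$ is safe, and let $F$ be the set of shared terms. Once $F$ is present, every attempt to add a copy of $\mathcal H$ over $F$ succeeds. We thus add infinitely many copies that are disjoint outside $F$, and one of them avoids $Y\setminus F$. ∎

By Observation 7, every match of a rule body in $\mathcal M$ has pairwise distinct witnesses outside any prescribed finite set. So $\mathcal M$ is a model of $\mathcal I$ and $\mathcal R$, and safety gives $\mathcal M\not\models q$. Adding a disjoint copy of an atom also preserves safety, so $\mathrm{adom}(\mathcal M)$ is empty or infinite. From now on, orbits are taken in $\mathcal M$.

### 4.2 Counting Orbits

**Lemma 9.**

1. *The number of orbits of $n$-tuples has a finite upper bound computable from $\Pi$ and $n$.*
2. *For every tuple $\bar a$ without repetitions, there is a finite $\mathcal G_{\bar a}\subseteq\mathcal M$ containing the terms of $\bar a$ such that every homomorphism $\mathcal G_{\bar a}\to\mathcal M$ that is injective on $\bar a$ maps $\bar a$ into its own orbit.*

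*Proof.* It suffices to consider tuples without repetitions. The *profile* of $\bar a$ is the set of CQs true of $\bar a$ in $\Pi(\mathcal M)$ that have at most $m$ atoms and at most $m$ quantified variables. These CQs may use auxiliary predicates. For each length, the number of possible profiles is finite and computable. We show that profiles determine orbits.

*Claim 1. If $\bar a$ and $\bar b$ have the same profile, every finite subset of $\mathcal M$ containing the terms of $\bar a$ has an injective homomorphism to $\mathcal M$ sending $\bar a$ to $\bar b$.*

Let $\mathcal M'$ be a copy of $\mathcal M$ in which $\bar a$ is renamed to $\bar b$ and all other terms are fresh. We check that $\Pi(\mathcal M)\cup\Pi(\mathcal M')$ is closed under $\Pi$.

Consider a match of a rule body. By symmetry, assume that the guard is matched in $\Pi(\mathcal M)$. The matched atoms outside $\Pi(\mathcal M)$ form a CQ in the profile of $\bar b$ in $\mathcal M'$, which equals its profile in $\mathcal M$. We can therefore move these atoms into $\Pi(\mathcal M)$ without moving any term of $\mathcal M$. The terms of the head occur in the guard and do not move. Hence the head belongs to $\Pi(\mathcal M)$.

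It follows that $\mathcal M\cup\mathcal M'$ is safe, and Lemma 8 gives the claim.

*Claim 2. If $\bar a$ and $\bar b$ have the same length and different profiles, some finite subset of $\mathcal M$ containing the terms of $\bar a$ has no homomorphism to $\mathcal M$ sending $\bar a$ to $\bar b$.*

Suppose otherwise. Every atom of $\Pi(\mathcal M)$ is derived from finitely many atoms of $\mathcal M$, so the profile of $\bar a$ is contained in that of $\bar b$. Let $\mathcal M''$ be a copy of $\mathcal M$ in which $\bar b$ is renamed to $\bar a$ and all other terms are fresh. Every finite subset of $\mathcal M\cup\mathcal M''$ maps to $\mathcal M$, with $\bar a$ sent to $\bar b$. So this union is safe. By Lemma 8, finite subsets of $\mathcal M$ also map to $\mathcal M$ with $\bar b$ sent to $\bar a$. The profiles are then equal, a contradiction.

Now fix $\bar a$. For each other profile of the same length that occurs in $\mathcal M$, choose a tuple with that profile and a finite set given by Claim 2. Let $\mathcal G_{\bar a}$ be a finite subset of $\mathcal M$ that includes these sets and contains the terms of $\bar a$. By Claim 1, no homomorphism $\mathcal G_{\bar a}\to\mathcal M$ sends $\bar a$ to any repetition-free tuple with another profile.

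Finally, let $\bar a,\bar b$ have the same profile, and let $a'$ be a term outside $\bar a$. Applying Claim 1 to $\mathcal G_{\bar aa'}$ gives a term $b'$ outside $\bar b$ such that $\bar aa'$ and $\bar bb'$ have the same profile. Profiles record all atoms on a tuple, and $\mathcal M$ is countable. A back-and-forth construction thus gives an automorphism sending $\bar a$ to $\bar b$. Both statements follow. ∎

### 4.3 Splicing

The next lemma changes one end of a configuration in $\mathcal M$ while keeping a distant end fixed.

Let $V$ be a finite set of variables, with a finite family of repetition-free tuples over $V$, called *bags*. Let $A,U,T\subseteq V$ be pairwise disjoint. A *chain* is a non-empty sequence of bags in which consecutive bags share a variable outside $A$. We say that $U$ is *far from* $T$ if no chain of at most $m$ bags starts with a bag meeting $U$ and ends with a bag meeting $T$.

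**Lemma 10 (Splicing).** *Suppose that $U$ is far from $T$. Let $f,g\colon V\to\mathrm{adom}(\mathcal M)$ be injective on each bag $\beta$, with $f(\beta)$ and $g(\beta)$ in the same orbit. Let $u\colon U\to\mathrm{adom}(\mathcal M)$ be such that the tuples $(f(A),u(U))$ and $(g(A),g(U))$ are in the same orbit. Then, for every finite set $Y$, there is $f'\colon V\to\mathrm{adom}(\mathcal M)$ such that:*

- *$f'=f$ on $A\cup T$, and $f'=u$ on $U$;*
- *$f'(\beta)$ is in the orbit of $f(\beta)$ for every bag $\beta$;*
- *the variables outside $A\cup U\cup T$ receive pairwise distinct values outside $Y$.*

*Proof.* Let $e$ agree with $f$ on $A\cup T$ and with $u$ on $U$, and let it send the remaining variables to distinct terms outside $\mathcal M$. Choose an automorphism $\sigma$ of $\mathcal M$ with $\sigma\circ e=g$ on $A\cup U$. No bag meets both $U$ and $T$, so $e$ is injective on each bag.

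For each bag $\beta$, take a copy $\mathcal M_\beta$ of $\mathcal M$ in which $f(\beta)$ is renamed to $e(\beta)$ and all other terms are private to the copy. Call $\mathcal M$ and these copies *parts*, and let $\mathcal D$ be their union.

*Claim. For any choice of at most $m$ bags, there is a map from the union of $\mathcal M$ and the chosen copies to $\mathcal M$ that restricts to an isomorphism on each of these parts.*

Call a chosen bag *close* if it ends a chain of chosen bags whose first bag meets $U$. Close bags avoid $T$, and the other chosen bags avoid $U$. We use the following isomorphisms:

- on $\mathcal M$, the automorphism $\sigma$;
- on $\mathcal M_\beta$ for close $\beta$, one sending $e(\beta)$ to $g(\beta)$;
- on $\mathcal M_\beta$ for any other chosen $\beta$, one sending $e(\beta)$ to $\sigma(f(\beta))$.

They agree on shared terms. If $x\in\beta$ belongs to $A\cup U\cup T$, the isomorphism for $\beta$ sends $e(x)$ to $\sigma(e(x))$ in both cases. For any other $x$, either all chosen bags containing $x$ are close or none is. This proves the claim.

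Now consider the union of the sets $\Pi(\mathcal P)$ over all parts $\mathcal P$. A match of a rule body of $\Pi$ in this union uses at most $m$ parts. The claim carries it to a match in $\Pi(\mathcal M)$, where the head holds. The part containing the guard contains all terms of the head and is mapped isomorphically. So the original head holds in the closure of that part. The union is thus closed under $\Pi$, and $\mathcal D$ is safe.

Let $\mathcal H$ be the union, over all bags $\beta$, of the copy of $\mathcal G_{f(\beta)}$ in $\mathcal M_\beta$. Apply Lemma 8 to $\mathcal H$ and $Y$, and compose the resulting homomorphism with $e$ to obtain $f'$. Lemma 9(2) gives the required orbits. Variables outside $A\cup U\cup T$ that occur in no bag receive arbitrary unused values outside $Y$. ∎

## 5 Proving Theorem 5

We build a homomorphism from the chase to $\mathcal M$ one step at a time. To control the image of a term, we prepare witnesses in advance for the steps near it. At distant steps we accept arbitrary witnesses. These fall into finitely many orbits, so finitely many preparations suffice. Lemma 10 then adapts the prepared witnesses to the accepted ones without moving the intended image.

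Let $k\ge1$ bound the frontiers in $\mathcal R$, and let $b\ge1$ bound the number of existential variables per rule.

### 5.1 Scopes

We first specify which steps are near.

**Definition 11.** Let $X$ be a non-empty finite set of steps that create terms. We classify steps in decreasing order, starting from $\max X$. A step is *reached* if it belongs to $X$ or is a parent of an inner step. Two steps are *linked by* an inner step $i$ if each creates a term of $\mathrm{head}(i)$.

Let $\Gamma_j$ be the graph on the steps $\ge j$ whose edges are the pairs linked by inner steps $>j$. A reached step $j$ is *inner* if its distance to $X$ in $\Gamma_j$ is at most $m$, and *outer* otherwise. The set of reached steps is $\mathrm{scope}(X)$.

In particular, all members of $X$ are inner.

**Lemma 12.** *The size of $\mathrm{scope}(X)$ has an upper bound computable from $k$, $m$ and $|X|$.*

*Proof.* Suppose that all steps greater than $j$ have been treated. Call a step $v\le j$ *pending* if it is already known to be reached. Let $\delta(v)\in\mathbb N\cup\{\infty\}$ be the least length of a path from $v$ to $X$ that uses only links found so far and whose vertices other than $v$ are greater than $j$. Let $n_l$ count the pending steps with $\delta=l$.

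Treating a step that is not reached changes nothing. Suppose that $j$ is reached, and put $l=\delta(j)$. This is its distance to $X$ in $\Gamma_j$. Any new links join steps $\le j$. So every path that becomes available to a pending step $v<j$ passes through $j$, and has length at least $l+1$. This includes all paths from newly pending steps.

If $j$ is outer, the vector $(n_0,\dots,n_m)$ is therefore unchanged. If $j$ is inner, then $n_l$ decreases and $n_0,\dots,n_{l-1}$ stay the same. After $t$ inner steps, every entry is at most $|X|+kt$.

The lexicographically decreasing sequences in $\mathbb N^{m+1}$ that obey this growth bound form a finitely branching tree with no infinite branch. By König's lemma the tree is finite, and its height can be found by exhaustive search. This bounds the number of inner steps, and every outer step is a parent of an inner one. ∎

### 5.2 Plans

The *constants* of $\mathrm{scope}(X)$ are the terms of $\mathcal I$ that occur in heads of its inner steps.

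**Definition 13.** A *job* is a triple $(X,K,Z)$, where $X$ is as above, $K\subseteq\mathrm{scope}(X)\setminus X$, and $Z\subseteq\mathrm{adom}(\mathcal M)$ is a finite set containing the constants of the scope. Steps in $X$ are *targets*, steps in $K$ are *given*, and steps in $\mathrm{scope}(X)\setminus K$ are the job's *own* steps. Within a job, the words inner and outer refer to own steps only.

The values of given steps will be chosen by another job. List the scope as $j_1<\dots<j_n$. The *shape* of the job records the tuples $\mathrm{new}(j_1),\dots,\mathrm{new}(j_n)$, the constants, the heads of the inner steps, and which steps are given, inner, outer or targets. Shapes are considered up to renaming of the created terms. Fix an enumeration $\bar z$ of $Z$.

We consider finite rooted trees that either consist of the root alone or have all their leaves at depth $n$. A vertex $v$ at depth $t\ge1$ is of the same kind as $j_t$, and carries its own copy of $\mathrm{new}(j_t)$ as variables. Let $\bar x_v$ list the variables on the path from the root to $v$, including those of $v$. An inner vertex also carries a copy of $\mathrm{head}(j_t)$, written over $\bar x_v$ and the constants. Its *bag* lists the variables and constants of this copy without repetition.

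Vertices are labelled as follows. A given vertex has a tuple of values for its variables. An outer or inner vertex has an orbit. A target has a tuple of values in addition to its orbit.

A *realization* of an ancestor-closed set of vertices is a map $f$ from their variables and the constants to $\mathrm{adom}(\mathcal M)$ that fixes the constants and satisfies:

- **(R1)** the variables of given vertices and of targets receive the values in their labels;
- **(R2)** for each inner vertex, $f$ maps its head into $\mathcal M$ and its bag into the orbit in its label;
- **(R3)** $f$ is injective on the variables of each branch together with the constants, and a variable is sent into $Z$ exactly when its vertex is given.

**Definition 14.** A labelled tree as above is a *plan* if:

- **(P1)** the whole tree has a realization;
- **(P2)** each outer vertex $v$ has a *home*, that is, a realization $g$ of the vertices comparable with $v$ such that $(\bar z,g(\bar x_v))$ lies in the orbit labelling $v$;
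- **(P3)** inner vertices have no siblings, and siblings have different labels.

Being a plan depends only on the shape and on $Z$. The root alone is a plan. The number of children of a vertex is at most the maximum of $|Z|^b$ and the number of orbits of tuples of length at most $|Z|+nb$. By Lemma 9, the size of a plan therefore has an upper bound computable from $\mathcal R,\Pi,n,|Z|$.

For each shape and each $Z$, fix a plan with the largest possible number of vertices. The *outputs* of a job are the values in the labels of the targets of its plan.

### 5.3 Steering the Chase

**Lemma 15 (Steering).** *Consider finitely many jobs whose sets of own steps are pairwise disjoint. There is a homomorphism $h\colon\mathit{Ch}(\mathcal I,\mathcal R)\to\mathcal M$ such that the following holds for each of the jobs $(X,K,Z)$. If $h$ sends the terms created by $K$ injectively to elements of $Z$ other than the job's constants, then $h$ sends the terms created by $X$ injectively to outputs of the job that lie outside $Z$.*

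*Proof.* We start with the identity on $\mathrm{adom}(\mathcal I)$ and extend $h$ step by step. On any branch of a plan, we identify the variables with the chase terms that they copy.

Each job is either *alive* or *dead*. A live job has a current vertex $v$, whose depth is the number of steps of its scope treated so far. It also has a realization $f$ of its whole plan that agrees with $h$ on $\bar x_v$. Initially every job is alive, $v$ is the root, and $f$ comes from (P1).

*Choosing values.* At step $j$, the map $h$ already sends $\mathrm{body}(j)$ into $\mathcal M$. Suppose that $j$ is an inner step of a live job whose current vertex has a child. There is at most one such job, and the child is unique. We define $h$ on $\mathrm{new}(j)$ by the values of $f$ at this child. By (R2), $h$ sends $\mathrm{head}(j)$ into $\mathcal M$.

In every other case, we use Lemma 8 to choose *fresh* witnesses. These are pairwise distinct, and avoid all earlier values of $h$, all the sets $Z$, and the ranges of all current realizations.

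*Updating the jobs.* Each live job with $j$ in its scope now looks for a child $v'$ of its current vertex $v$:

- if $j$ is inner, the unique child;
- if $j$ is given, the child labelled $h(\mathrm{new}(j))$;
- if $j$ is outer, the child labelled with the orbit of $(\bar z,h(\bar x_v),h(\mathrm{new}(j)))$.

If there is no such child, the job dies. Otherwise it moves to $v'$. In the first two cases, $f$ already agrees with $h$ on $\bar x_{v'}$.

In the third case, $j$ received fresh witnesses, and we must adjust $f$. We apply Lemma 10 to the variables and bags of the vertices comparable with $v'$, treating the constants as further variables. We take:

- $A$ to consist of $\bar x_v$, the constants, and the variables of given vertices;
- $U$ to consist of the variables of $v'$, with $u$ defined by $h$;
- $T$ to consist of the variables of the targets below $v'$;
- $g$ to be a home of $v'$.

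By (R2) and (R3), $f$ and $g$ are injective on each bag and send it to the same orbit. By the choice of $v'$, some automorphism fixes $Z$ pointwise and sends $(f(\bar x_v),u(U))$ to $g(\bar x_{v'})$. On the rest of $A$, the maps $f$ and $g$ agree and take values in $Z$. Hence $(f(A),u(U))$ and $(g(A),g(U))$ are in the same orbit.

We check that $U$ is far from $T$. Every bag of a chain from $U$ to $T$ contains a variable outside $A$, so it comes from an inner step greater than $j$. Variables outside $A$ come from steps $\ge j$. A chain of at most $m$ bags would thus give a path of length at most $m$ from $j$ to $X$ in $\Gamma_j$. This is impossible, since $j$ is outer.

Take $Y$ to contain $Z$ and the ranges of $f$ and $u$, and replace $f$ by the resulting $f'$ on $v'$ and its descendants. Given vertices and targets keep their values, so (R1) holds. Bags keep their orbits, so (R2) holds. The other variables of these vertices receive distinct values outside $Z$ and outside the old range of $f$, so (R3) holds. The new realization agrees with $h$ on $\bar x_{v'}$. This completes the construction of $h$.

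*Survival.* Consider a job for which $h$ satisfies the assumption on $K$. Suppose that it died at a vertex $v$, with realization $f$. Attach to $v$ a new path that ends at depth $n$. Extend $f$ to this path by the values of $h$, and read the labels off these values. In particular, a new outer vertex $w$ is labelled with the orbit of $(\bar z,h(\bar x_w))$. We claim that the result is a plan.

The extended map satisfies (R1) and (R2) by construction. For (R3), given steps satisfy the requirement by assumption. Own steps before the death have their values from $f$. Own steps from the death onward received fresh witnesses, because no other job owns them. So (P1) holds.

The extended map restricts to a home for every outer vertex on the new branch, including the old vertices on the path to $v$. For any other outer vertex, the set of comparable vertices has not changed. So (P2) holds.

Finally, the job died either because $v$ had no child or because the required label was missing. So (P3) holds. We have obtained a larger plan, a contradiction.

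The job therefore reaches a leaf with a realization that agrees with $h$ on the whole branch. The conclusion follows from (R1) and (R3). ∎

### 5.4 Merging Terms

*Proof of Theorem 5.* By Lemma 12, choose bounded numbers $n$ and $n'$ such that scopes of single steps have size at most $n$, and scopes of sets of at most $n$ steps have size at most $n'$. Let $N\ge2$ be a number to be fixed below, and let $S$ be a set of terms of the chase with
$$|S|>d+b\,(d+1)^{kn}\,n!\,N^n .$$

More than $(d+1)^{kn}n!\,N^n$ steps create members of $S$. The scope of such a step has at most $kn$ constants. So more than $n!\,N^n$ of these scopes have the same set $C$ of constants. They are distinct, since $j=\max\mathrm{scope}(\{j\})$. By Lemma 4, some $N$ of them form a sunflower. Let $K$ be its kernel.

If $K\ne\emptyset$, form the *kernel job* $(K,\emptyset,Z_0)$, where $Z_0$ consists of $C$ and the constants of $\mathrm{scope}(K)$. Let $Z$ consist of $C$ and the outputs of this job. If $K=\emptyset$, omit this job, and put $Z=C$ and $\mathrm{scope}(K)=\emptyset$. In both cases $|Z|$ is bounded.

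Discard each of the $N$ steps $j$ for which $j\in K$, or for which $\mathrm{scope}(\{j\})\setminus K$ meets $\mathrm{scope}(K)$. Each member of $\mathrm{scope}(K)$ causes at most one discard, so at least $N-n'$ steps remain. For each of them, form the job $(\{j\},K,Z)$.

All our jobs have pairwise disjoint sets of own steps. Let $h$ be given by Lemma 15. The assumption of that lemma is vacuous for the kernel job, so $h$ sends the terms created by $K$ injectively into $Z\setminus C$. The assumption therefore holds for the other jobs, and $h$ sends each remaining tuple $\mathrm{new}(j)$ to outputs of its job.

These jobs have the same constants, the same set $Z$, and a bounded number of shapes. Hence their outputs together number at most some bounded $o$, which does not depend on $N$. Take $N=n'+(p-1)o+1$. Then $p$ members of $S$ have the same image under $h$. The threshold for $|S|$ is at most $c(d+1)^c$ for a computable $c$. ∎

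## 6 Proving Theorem 2

In Sections 6.1 and 6.2, fix $\mathcal R$, $\mathcal I$ and a UCQ rewriting $Q$ as in Theorem 2(1), and write $\mathit{Ch}$ for the chase. It is a loop-free model of $\mathcal R$, so $\mathit{Ch}\not\models Q$.

### 6.1 Removing Peaks

An atom of $\mathit{Ch}\setminus\mathcal I$ is *owned* by the first step that produces it. The *owners* of a set of atoms are the steps that own its members. We write $\mathcal A[s{=}t]$ for the result of identifying $s$ and $t$ in $\mathcal A$. The following version of the peak removing argument of [11] needs no normal form for the rules.

**Lemma 16.** *If $E(s,t)\in\mathit{Ch}$, there is a finite $\mathcal A\subseteq\mathit{Ch}$ such that:*

1. *$\mathcal A[s{=}t]\models Q$;*
2. *$\mathcal A$ has at most $2\ell$ terms other than $s$ and $t$;*
3. *every owner of $\mathcal A$ creates $s$, $t$, or a term that occurs in an atom of $\mathcal A$ owned by a later step.*

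*Proof.* The set $\{E(s,t)\}$ satisfies (1). Among the finite sets satisfying (1), consider those that minimize the sum of $2^j$ over their owners $j$. Let $\mathcal A$ be inclusion-minimal among them. A match of $Q$ in $\mathcal A[s{=}t]$ must use the identified term, because $\mathit{Ch}\not\models Q$. Minimality then gives (2).

Suppose that an owner $j$ violates (3). Obtain $\mathcal A'$ from $\mathcal A$ by replacing the atoms owned by $j$ with $\mathrm{body}(j)$. The terms created by $j$ differ from $s$ and $t$, and occur in no other atom of $\mathcal A$. So one rule application to $\mathcal A'[s{=}t]$ produces an instance into which $\mathcal A[s{=}t]$ maps. Hence $\mathcal A'[s{=}t]$ entails the loop under $\mathcal R$, and so satisfies $Q$. But $j$ has been replaced by earlier owners, which decreases the sum. ∎

### 6.2 The Upper Bound

Let $n\le2k^\ell$ be the number of words of length at most $\ell$ over $\{1,\dots,k\}$. For a created term $s$ and such a word $w$, define $s\cdot w$ as follows. Put $s\cdot\varepsilon=s$. If step $j$ creates $s\cdot w$ and $|w|<\ell$, let $s\cdot wa$ be the value at step $j$ of the $a$-th frontier variable, if there is one. In all other cases, $s\cdot wa$ is undefined.

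The *type* of $s$ records, for each $w$, either that $s\cdot w$ is undefined, or which term of $\mathcal I$ it is, or for which existential variable it was created. It also records which words lead to terms created by the same step. The words leading to $\mathcal I$ form an antichain in the prefix order, so there are at most $k^\ell$ of them. The number of types is therefore at most
$$(r+2)^n\,n^n\,d^{\,k^\ell}.$$

Let $\mathrm{Near}(s)$ be the set of steps that create some $s\cdot w$. Let $\mathrm{Wide}(s)\supseteq\mathrm{Near}(s)$ be the set of steps reachable from the creator of $s$ by at most $2\ell+2$ moves to a parent. It has at most $N=2k^{2\ell+2}$ members.

Consider a coloring that assigns to each step either a word or *blank*. Call $s$ *lucky* if:

- each step of $\mathrm{Near}(s)$ is colored with the lexicographically least $w$ such that it creates $s\cdot w$;
- each other step of $\mathrm{Wide}(s)$ is blank.

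**Lemma 17.** *No $E$-atom of $\mathit{Ch}$ joins two lucky terms of the same type.*

*Proof.* Suppose that $s,t$ are such terms, and take $\mathcal A$ from Lemma 16. For distinct owners $i,j$ of $\mathcal A$, write $j\to i$ if an atom of $\mathcal A$ owned by $j$ contains a term created by $i$.

Let $O_s$ be the set of owners reachable from the creator of $s$ along these arrows. It is empty if that creator is not an owner. Define $O_t$ likewise. By Lemma 16, every owner lies in $O_s\cup O_t$, and there are at most $2\ell+2$ owners. Put $P_s=O_s\setminus O_t$ and $P_t=O_t\setminus O_s$. By symmetry, assume that $|P_s|\le|P_t|$. Then $|P_s|\le\ell+1$.

Let $\kappa$ fix the terms of $\mathcal I$, and send the tuple created by the creator of $s\cdot w$ to the tuple created by the creator of $t\cdot w$. Since the types are equal, $\kappa$ is well defined and $\kappa(s\cdot w)=t\cdot w$.

We claim that $\kappa$ sends every atom of $\mathcal A$ owned by some $j\in P_s$ into $\mathit{Ch}$. The set $O_t$ is closed under arrows, so $j$ is reached from the creator of $s$ by a path inside $P_s$. If this path has length less than $\ell$, then $\kappa$ maps $\mathrm{head}(j)$ onto the head of the corresponding step for $t$.

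Otherwise, the path has length $\ell$ and exhausts $P_s$. Then $|P_s|=|P_t|=\ell+1$, and every term of $\mathcal A$ is created by a step in $P_s\cup P_t$. No arrow leaves $j$, since it is the earliest step of $P_s$ and $P_t$ is disjoint from $O_s$. So the atoms of $\mathcal A$ owned by $j$ use only terms of $\mathrm{new}(j)$, and $\kappa$ again sends them into the corresponding head. This proves the claim.

Now apply $\kappa$ to $s$ and to the atoms of $\mathcal A$ owned by $P_s$. Apply the identity to $t$ and to all other atoms of $\mathcal A$. A term affected by both prescriptions belongs to $\mathcal I$, or is created by a step $i\in\mathrm{Near}(s)\cap\mathrm{Wide}(t)$. In the latter case, $i$ is colored by a word $w$. As both terms are lucky, $i$ creates both $s\cdot w$ and $t\cdot w$, so $\kappa$ fixes $\mathrm{new}(i)$.

The two prescriptions therefore agree. They give a homomorphism $\mathcal A\to\mathit{Ch}$ that identifies $s$ and $t$. Hence $\mathit{Ch}\models Q$, a contradiction. ∎

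*Proof of Theorem 2(1).* We use a random coloring, as in probabilistic proofs of set-pair inequalities such as Tuza's [13]. Independently for each step, choose each word with probability $1/(nN)$, and blank with probability $1-1/N$. A created term is lucky with probability at least
$$(nN)^{-n}(1-1/N)^N\ge\tfrac14(nN)^{-n}.$$
By Lemma 17, a tournament has at most one lucky member of each type. Taking expectations, it has at most $4(nN)^n$ members of each type. Its size is thus at most
$$d+4\bigl((r+2)n^2N\bigr)^n d^{\,k^\ell}.$$
Since $n\le2k^\ell$ and $n^2N\le8k^{4\ell+2}$, the stated bound follows. ∎

### 6.3 The Lower Bound

*Proof of Theorem 2(2).* Put $E_\ell=E$. For $1\le i\le\ell$ and $1\le a\le k$, take the rules
$$V_{i-1}(x_1)\wedge\dots\wedge V_{i-1}(x_k)\to\exists y\;V_i(y)\wedge P^i_1(y,x_1)\wedge\dots\wedge P^i_k(y,x_k),$$
$$P^i_a(y,x)\wedge P^i_a(y',x')\wedge E_{i-1}(x,x')\to E_i(y,y').$$
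This rule set is non-recursive, hence bdd.

Let the database consist of $d$ terms that satisfy $V_0$ and form a loop-free $E_0$-tournament. The $V_i$-terms of the chase correspond to the $k$-tuples of $V_{i-1}$-terms. Distinct tuples differ in some coordinate. By induction, the $V_i$-terms form a loop-free $E_i$-tournament of size $d^{\,k^i}$.

It remains to give the rewriting. An *$i$-fork at $x$* consists, for some $0\le j\le i$, of two paths from $x$ that use the same sequence of predicates $P^i_{a_i},\dots,P^{j+1}_{a_{j+1}}$, together with an $E_j$-atom joining their ends. Each such pattern is a CQ with at most $2\ell+1$ variables. We claim that a database $\mathcal J$ entails the loop exactly when it contains an $\ell$-fork, or contains an $i$-fork at a term satisfying $V_i$ for some $i<\ell$.

An $i$-fork at $x$ derives $E_i(x,x)$. If $i<\ell$ and $V_i(x)$ holds, the tuple $(x,\dots,x)$ yields a $V_{i+1}$-term with an $E_{i+1}$-loop. Repeating this gives an $E$-loop.

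Conversely, unfolding a derivation of $E(y,y)$ gives an $\ell$-fork in the chase whose $E_j$-atom lies in $\mathcal J$. A created term has at most one outgoing atom for each predicate $P^i_a$, and terms of $\mathcal J$ acquire no new outgoing $P$-atoms. So the two paths coincide until they enter $\mathcal J$ at some term $x$, and from there they form an $i$-fork in $\mathcal J$. If $i<\ell$, the step that created the preceding term used $V_i(x)$. This atom belongs to $\mathcal J$, since the rules add $V$-atoms only on new terms. ∎

## 7 Discussion

### Tournament Size Bounds

The size question of [11] is posed for rule sets with a loop-free chase of $\{\top\}$. For this database, Theorem 2(1) gives the upper bound
$$2^{O\left(k^\ell\log((r+2)k^\ell)\right)}.$$
For a lower bound, add the rule $\top\to\exists x,x'\,V_0(x)\wedge V_0(x')\wedge E_0(x,x')$ to those of Section 6.3. The rewriting remains correct, since the two paths of a fork cannot end in distinct created terms. The chase of $\{\top\}$ then contains a tournament of size $2^{k^\ell}$. So in terms of these parameters, the worst case is determined up to a logarithmic factor in the exponent.

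The constant in Theorem 1 comes from the termination argument of Lemma 12 and is far larger. We do not know how fast it must grow.

### Higher Arities

Theorem 5 also applies to a predicate $P$ of arity $p$. Suppose that $\exists x\,P(x,\dots,x)$ has a frontier-guarded Datalog rewriting and is not entailed. Consider a set of terms of the chase in which any $p$ distinct members satisfy $P$ in some order. By Theorem 5, such a set has size polynomial in the database.

### Colorability and Finite Models

We prove neither finite controllability nor the finite colorability conjectured in [11] for bdd rule sets. Lemma 15 controls terms whose scopes form a sunflower, whereas a finite model would require control of all terms at once. Theorem 1 does show that the obstruction of Example 1 cannot give a negative answer to the following question.

**Question 18.** Let $q$ have a frontier-guarded Datalog rewriting against $\mathcal R$, and suppose that $(\mathcal I,\mathcal R)\not\models q$. Must $q$ fail in some finite model of $\mathcal I$ and $\mathcal R$?
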